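# Statistical curriculum learning: A mixing algorithm achieving the minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner has $N$ samples with which to estimate the mean of a $d$-dimensional Gaussian target of noise variance $\sigma_0^2$. It may spend any of them, adaptively, on $T\ge2$ sources with smaller variances $\sigma_t^2$ and unknown distances from the target. Cohen, Meir and Weinberger gave an elimination algorithm that matches a *weak* oracle up to logarithmic factors, under a condition on these distances. We compete with the *strong* oracle, which knows the best source. On every instance, the risk of our algorithm is at most a universal constant times the sum of the strong-oracle risk and the search cost
$$\frac1N\Big(\sigma_0^2\log T+\sigma_0\sqrt{d\textstyle\sum_{t=1}^T\sigma_t^2}\Big).$$
A matching lower bound determines the minimax risk up to universal constants, for every dimension, number of sources and variance profile. We also attain the weak-oracle risk under a condition that is weaker by a factor of order $\sqrt d$, and show that this factor cannot be improved beyond logarithms.

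## 1 Introduction

In *curriculum learning* (CL) [2], the learner decides which task to train on next. Xu and Tewari [15] asked what this freedom is worth statistically when one sampling budget is shared by a target task and $T$ easier source tasks. Their benchmark is a strong oracle, which names the source with the best combination of similarity and noise.

Cohen, Meir and Weinberger [6] studied this question for Gaussian mean estimation. For several sources they proposed a weak oracle, which only reports the sources that lie within the estimation error of the target. Their main result [6, Theorem 2] bounds the risk of a multi-round elimination algorithm. The bound matches the weak oracle up to logarithmic factors when the elimination does not stall. To our knowledge it is the best available guarantee for this problem. It leaves open when the weak oracle can be matched, and how close a learner can come to the strong one.

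**Contributions.** We answer both questions for isotropic noise.

- We give an algorithm that matches the strong oracle up to a constant factor and an additive search cost, with no condition on the distances (Theorem 1). In each round it computes a *mixture* of the remaining sources. If the round eliminates the best source, then the mixture can take its place.
- We combine this algorithm with a screening step (Theorem 2). Up to a constant factor in the budget, the result implies the high-probability bound of [6, Theorem 2] on every instance. It removes the factors that depend on $T$ and on the number of rounds from that bound, and its condition is weaker by a factor of order $\sqrt d$.
- We prove that the search cost is optimal among all adaptive learners (Theorem 3), and that the gain of $\sqrt d$ is optimal up to logarithms (Theorem 4).
- For equal source variances, we determine the minimax risk over the semi-local sets of [6, 15], up to constants and an additive $\sigma_0^2/N$ (Theorem 5).

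**Paper outline.** Section 2 defines the model, and Section 3 recalls the oracles and the guarantee of [6]. Section 4 contains the algorithms and Section 5 the lower bounds. Section 6 lists open problems. Related work and all proofs are in the appendix.

## 2 Problem setting

**The mean estimation CL problem.** A sample from model $t\in\{0,1,\dots,T\}$ has law $\mathcal N(\theta_t,\sigma_t^2I_d)$. Model $0$ is the target and $[T]=\{1,\dots,T\}$ indexes the sources. The means are unknown. The variances are known and satisfy $0<\sigma_t\le\sigma_0$.

A CL algorithm draws at most $N$ samples, choosing each model from the past observations and its own randomness. It then returns $\hat\theta$. Its loss is $\|\hat\theta-\theta_0\|^2$, its risk is the expected loss, and $L_N(\Psi)$ is the minimax risk over a set $\Psi$ of instances. We write
$$Q_t=\|\theta_t-\theta_0\|,\qquad v_t=\frac{\sigma_t^2}{N},\qquad V(\mathcal T)=\sum_{t\in\mathcal T}v_t,\qquad V=V([T]).$$
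The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve only universal constants. As in [6], we assume that all sources can be explored: $N\ge C_0T$ for a universal constant $C_0$. No bound on $\|\theta_t\|$ is needed.

Isotropic noise is the setting of the lower bounds in [6], whereas the upper bound there allows general covariances. All comparisons below refer to the isotropic case. Known covariances $\sigma_t^2\overline\Sigma_t$ with $\|\overline\Sigma_t\|\le B$ reduce to it by adding noise, with $B\sigma_t^2$ in place of $\sigma_t^2$.

**Measurements.** Let $p$ be a probability vector on models whose variances are at most $\sigma^2$, and put $\theta_p=\sum_tp_t\theta_t$. To *measure $p$ at level $\omega$*, draw $\lceil p_t\sigma^2/\omega\rceil$ fresh samples from each model $t$ and average the empirical means with weights $p_t$. The result has variance at most $\omega$ per coordinate. Add independent Gaussian noise so that its law is exactly $\mathcal N(\theta_p,\omega I_d)$. The number of samples used is at most
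$$\sigma^2/\omega+|\operatorname{supp}p|.\tag{1}$$
Measuring one model $t$ is the case of a point mass, with $\sigma=\sigma_t$.

**Budget convention.** We describe procedures that have a real parameter $N>0$ and draw $O(N+T)$ samples. Since $N\ge C_0T$, running them with a suitable constant fraction of $N$ meets the budget. This multiplies every $v_t$ by the same constant and affects only the universal constants in our statements.

## 3 Oracle-based learners and the search cost

**The two oracles.** The strong-oracle risk is
$$R_{\rm s.o.}=\min_{0\le t\le T}\,(Q_t^2+dv_t).$$
The weak oracle reveals $\mathcal T_{\rm w.o.}(\kappa)=\{t\in[T]:Q_t^2\le\kappa dv_0\}$. Let $\bar t$ be a least noisy member of this set, with ties broken towards the largest $Q_t$, and let $\bar t=0$ if the set is empty. The weak-oracle risk is $R_{\rm w.o.}(\kappa)=Q_{\bar t}^2+dv_{\bar t}$.

**The elimination guarantee.** With $\bar r\ge1$ rounds and confidence $1-\delta$, the analysis in [6] follows the recursion
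$$\mathcal T_0=[T],\qquad \tau_r=(\bar r+2)F\,d\,\big(v_0\vee V(\mathcal T_{r-1})\big),\qquad \mathcal T_r=\{t\in[T]:Q_t^2\le\tau_r\}.\tag{2}$$
Here $F\ge\log(eT/\delta)$ is the quantity $g(\bar\delta)/\nu$ of [6]. We state the barriers $\tau_r$ for the per-round budget $N/(\bar r+2)$ that their algorithm uses; their displayed elimination curve has $N$ in its place.

Put $\kappa_{\rm alg}=\tau_{\bar r}/(dv_0)$. Theorem 2 of [6] bounds the loss, with probability $1-\delta$, by a constant times
$$(\bar r+2)\,F\,R_{\rm w.o.}(\kappa_{\rm alg}).\tag{3}$$
When $V\gg v_0$, the recursion can stall in its first round, and (3) can then exceed the target-only risk $dv_0$.

**The search cost.** For $\mathcal T\subseteq[T]$ define
$$\Lambda(\mathcal T)=v_0\log(2+|\mathcal T|)+\sqrt{d\,v_0\,V(\mathcal T)},\qquad\Lambda=\Lambda([T]).$$

Informally, the first term is the cost of choosing among known vectors. For the second, note that measuring all sources at once is affordable only at level $V$. The inner product of such a measurement with a vector of length $\sqrt{dv_0}$, the size of the target's error, then fluctuates by $\sqrt{dv_0V}$.

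An estimated squared distance fluctuates by a further $\sqrt d\,V$, which dominates when $V>v_0$. So ranking sources by estimated distance is too noisy for our purpose. We use scores that are mostly linear in the measurements, and we allow the output to be a mixture of sources.

## 4 A CL mixing algorithm and risk upper bounds

For a symmetric matrix $M$, let $M_+$ be obtained by replacing its negative eigenvalues with zero.

> **Algorithm 1 (mix and eliminate).**
>
> 1. Measure the target at level $v_0$, obtaining $X$. If $V>dv_0$, return $X$.
> 2. For $g=0,1,\dots$ put $u_g=2^{-g}\max_{t\in[T]}v_t$, $\mathcal G_g=\{t\in[T]:u_g/2<v_t\le u_g\}$ and $T_g=|\mathcal G_g|$.
> 3. For each nonempty group, set $S=\mathcal G_g$ and repeat the following round until $S$ is empty.
>    - Put $m=|S|$, $\ \omega=(V\wedge T_gv_0)(m/T_g)^{3/4}$ and $\alpha=1\wedge\sqrt{v_0/\omega}$.
>    - Measure each $t\in S$ twice at level $\omega$ and subtract $X$, obtaining $Y_t$ and $Y'_t$. Let $Y$ be the $d\times m$ matrix with columns $Y_t$. Put $G=(Y^\top Y-d\omega I_m)_+$ and $h_t=\alpha\|Y_t\|^2$.
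>    - Save as a *candidate* a minimizer $p$ of $p^\top Gp+h^\top p$ subject to $\sum_tp_t=1$ and $0\le p_t\le2/m$.
>    - Remove from $S$ the $\lceil m/4\rceil$ sources with the largest scores $s_t=2\langle Y'_t,Yp\rangle+h_t$.
> 4. Let $K_g$ be the number of rounds in group $g$. For a candidate $j$ from group $g$, put $u(j)=u_g$ and $\omega_j=K_g2^{g/4}u_g$. Measure it at level $\omega_j$, obtaining $M_j$. Measure the target again at level $v_0$, obtaining $X'$. Choose
> $$\hat\jmath\in\arg\min_j\ \big\{\|M_j-X'\|^2-d\omega_j+du(j)\big\}.$$
> 5. Measure candidate $\hat\jmath$ at level $u(\hat\jmath)$. Return the projection of the result onto the ball with center $X$ and radius $\sqrt{dv_0}$.

**Description of Algorithm 1.** Each round requires one eigendecomposition and one convex quadratic program. The score $s_t$ estimates the gradient of that program using fresh samples.

At most half of the weights can reach the cap $2/m$. Every other source has a gradient at least as large as the $p$-average gradient. Hence the best source can land in the worst quarter only if moving from the mixture towards it gives little improvement. By strong convexity of the squared loss, the mixture is then close to it.

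Every source is eventually removed, so some candidate is good. Step 4 is cheap because each group yields only logarithmically many candidates.

**Theorem 1.** *For every instance, the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat\theta-\theta_0\|^2\le C\min\{dv_0,\ R_{\rm s.o.}+\Lambda\}.$$
*For every $\delta\in(0,1)$, the loss is at most $\log(e/\delta)$ times the right-hand side with probability at least $1-\delta$.*

The proof is in Appendix C.

**Screening distant sources.** Distant sources can be discarded cheaply and need not enter the search cost. Fix $\delta\in(0,1)$ and put
$$\ell=\log\frac{16T^2}{\delta},\qquad\varphi=\sqrt{d\ell}+\ell,\qquad H(\kappa)=\varphi\sum_{t=1}^T\frac{v_t}{Q_t^2\vee\kappa dv_0}.$$

> **Algorithm 2 (screen, mix and compare).**
>
> 1. Measure the target at level $v_0$, obtaining $X$, and set $S=[T]$.
> 2. For $i=\lceil\log_2T\rceil,\dots,1,0$, put $\omega=2^iv_0$. Measure each $t\in S$ at level $\omega$, obtaining $M_t$, and discard $t$ if
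> $$\|M_t-X\|^2-d(\omega+v_0)>\tfrac32dv_0+12\varphi\omega.$$
> Samples are reused across levels: level $\omega$ uses the first $\lceil\sigma_t^2/\omega\rceil$ samples of source $t$. Let $\omega(t)$ be the smallest level at which $t$ has been measured. Leave the loop before any level that would make $\sum_tv_t/\omega(t)>193$.
> 3. If $S=\emptyset$, return a fresh measurement of the target at level $v_0$. Otherwise, let $\hat\theta_1$ be the output of Algorithm 1 run on the sources in $S$. Let $\hat\theta_2$ be a fresh measurement, at level $v_{\hat t}$, of a least noisy $\hat t\in S$.
> 4. Measure the target at level $v_0$, obtaining $X''$. Return $\hat\theta_1$ if $\|X''-\hat\theta_2\|^2-\|X''-\hat\theta_1\|^2>8v_0\log(8/\delta)$, and $\hat\theta_2$ otherwise.

**Theorem 2.** *There is a universal constant $C$ with the following property. Call $\kappa$ admissible if $\kappa\ge C(1+\ell/d)$ and $H(\kappa)\le1/C$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies, for all admissible $\kappa$,*
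$$\|\hat\theta-\theta_0\|^2\le C\log\frac e\delta\cdot\min\Big\{R_{\rm w.o.}(\kappa),\ \ dv_0,\ \ R_{\rm s.o.}+\Lambda\big(\mathcal T_{\rm w.o.}(\kappa)\big)\Big\}.\tag{4}$$
*If $\delta\le\min_t\sigma_t^4/\sigma_0^4$, the same bound holds for the risk.*

The algorithm does not know $\kappa$, and all sufficiently large $\kappa$ are admissible. The next proposition shows that the elimination recursion (2) always meets our condition with a factor of order $\sqrt d$ to spare.

**Proposition 1.** *On every instance and for every $\bar r\ge1$, we have $\kappa_{\rm alg}\ge\ell$ and $H(\kappa_{\rm alg})\le6/\sqrt d$. Consequently, with a universal constant multiple of the budget, Algorithm 2 has loss at most $C\log(e/\delta)R_{\rm w.o.}(\kappa_{\rm alg})$ with probability at least $1-\delta$.*

Both results are proved in Appendix D.

**Example 1.** Let $\sigma_t^2=\sigma_0^2/d$ for all sources, with $\delta$ fixed and $d$ large. Let one source equal the target, and let the others lie at a common distance $Q$.

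(a) Take $T=d$ and $Q^2=dv_0$. The bound (3) and the weak-oracle risk for any $\kappa\ge1$ are at least $dv_0$. Theorem 1 gives $O(\sqrt d\,v_0)$.

(b) Take $T=\lceil d^{5/4}\rceil$ and $Q^2=2\kappa dv_0$, for a large constant $\kappa$. The recursion (2) removes nothing, so (3) is again at least $dv_0$. But $H(\kappa)=O(d^{-1/4}\sqrt{\log d})$, and Theorem 2 gives $O(v_0)$.

## 5 Minimax risk lower bounds

The bounds in this section hold against all adaptive learners. They are proved in Appendix E.

**The cost of not knowing the best source.** Let $\Psi(\rho)$ be the set of instances with $\min_{t\in[T]}(Q_t^2+dv_t)\le\rho$. Only sources in $\mathcal T_\rho=\{t\in[T]:dv_t\le\rho\}$ can satisfy this inequality.

**Theorem 3.** *For all $d$, $T$ and variances, and every $\rho$ with $|\mathcal T_\rho|\ge2$,*
$$L_N(\Psi(\rho))\asymp\min\{dv_0,\ \rho+\Lambda(\mathcal T_\rho)\}.$$
*The upper bound is attained by Algorithm 1 run on $\mathcal T_\rho$.*

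For the rest of this section, all sources have the same variance, with $v_t=v$ and $V=Tv$. Then $\mathcal T_\rho=[T]$ whenever $\Psi(\rho)$ is nonempty, so Algorithm 1 is minimax optimal for all $\rho$ simultaneously.

Adaptive sampling is necessary for this. Any allocation fixed in advance has worst-case risk $\gtrsim\min\{dv_0,dV\}$ on $\Psi(\rho)$ (Remark 1). Adaptivity replaces $dV$ by its geometric mean with $v_0$.

**When the weak oracle can be matched.** Since $H(\kappa)\le\varphi V/(\kappa dv_0)$, the condition on $H$ holds on *every* instance when $d\ge\ell$ and $V\le\kappa v_0\sqrt{d/\ell}/(2C)$. This range is optimal up to the factor $\sqrt\ell$.

**Theorem 4.** *There are universal constants $c,C'>0$ such that the following holds if $\kappa\ge1$ and $V\ge C'\kappa\sqrt d\,v_0$. For every CL algorithm there is an instance with $R_{\rm w.o.}(\kappa)=dV/T$ on which*
$$\mathbb P\Big[\|\hat\theta-\theta_0\|^2\ge c\min\{dv_0,\sqrt{dv_0V}\}\Big]\ge\frac1{10}.$$

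Thus, ignoring logarithms and taking $\kappa$ constant, the ratio $V/v_0=T\sigma_1^2/\sigma_0^2$ has two thresholds. The weak oracle can be matched on all instances up to $V/v_0\approx\sqrt d$, whereas (2) guarantees this only up to $V/v_0\approx1$. A low-noise source equal to the target improves the worst-case rate up to $V/v_0\approx d$.

**Semi-local sets.** For $0\le q_1\le\dots\le q_T$, let $\Psi_\le(\boldsymbol q)$ be the set of instances whose $k$th smallest source distance is at most $q_k$, for every $k$. The lower bound of [6, Theorem 3] for this set comes from a one-dimensional construction. Put
$$\lambda(x)=v_0\log(2+x)+\sqrt{dv_0vx},\qquad\mathcal R(\boldsymbol q)=\min\Big\{dv_0,\ dv+\min_{k\in[T]}\big[q_k^2+\lambda(T/k)\big]\Big\}.$$

**Theorem 5.** *For equal source variances,*
$$L_N(\Psi_\le(\boldsymbol q))\lesssim\mathcal R(\boldsymbol q)\lesssim L_N(\Psi_\le(\boldsymbol q))+v_0.$$
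*If $T\ge2$ and $q^2_{\lfloor T/2\rfloor+1}\ge v_0$, then $L_N(\Psi_\le(\boldsymbol q))\asymp\mathcal R(\boldsymbol q)$.*

## 6 Future research

Two small gaps remain: the factor $\sqrt\ell$ between Theorems 2 and 4, and the semi-local risk when it is below $v_0$. It would also be useful to find the search cost for strongly anisotropic noise, for unknown variances and for linear regression. The debiasing in Algorithm 1 uses the exact variances, so constant-factor estimates of them do not suffice for our proof.

---

**Organization of the appendix.** Appendix A discusses related work, and Appendix B collects notation and Gaussian facts. Appendices C and D prove the upper bounds. Appendix E proves the results of Section 5.

## A Related work

The CL model, the strong oracle and a lower bound involving $v_0\log T$ are due to Xu and Tewari [15]. Their algorithm splits the source budget evenly. The weak oracle, multi-round elimination and the mean estimation formulation are from [6].

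Multi-source estimation with *fixed* sample sizes has been studied more extensively. Blanchard, Fermanian and Marienwald [3] combine empirical means using high-dimensional tests or Q-aggregation. Chakraborty and Maity [4] study the multiplicative cost of unknown biases. They show that it can be unbounded already for two sources, and obtain upper bounds by model selection. Limits of adaptation in multitask classification are proved in [10, 11]. By Remark 1, no method with a fixed allocation attains Theorem 1.

Several of our ingredients are known.

- Removing a constant fraction of the arms under a geometric budget schedule is median elimination [9]. Grouping arms by variance appears in [16].
- Adding the average loss of the components to the loss of their mixture is Q-aggregation [7].
- Capped weights, and the alternative between a good weighted mean and a useful direction, are familiar from robust mean estimation [5].
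- Algorithm 2 refines the elimination of [6] with debiased distance tests, whose $\sqrt d$ resolution is classical [1]. Such tests are used for many means in [3], and with adaptive sampling in the clustering work of Thuot et al. [14].
- The lower bounds use Assouad's method, $\chi^2$ bounds for mixtures, and a change of measure on a rarely sampled arm, as in [13]. A related high-dimensional argument appears in [14].

The main new step is Lemma 1. It shows that a round which loses the best source yields a substitute for it, at an accuracy that distance estimates do not provide.

## B Notation conventions and Gaussian facts

We write $\wedge$ and $\vee$ for minimum and maximum, use operator norms for matrices, and set $0/0=0$.

Let $\|A\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|A|/s}\le2\}$. This is a norm, and $(\mathbb EA^2)^{1/2}\lesssim\|A\|_{\psi_1}$. With probability at least $1-\delta$, we have $|A|\le\|A\|_{\psi_1}\log(2/\delta)$. We call $\zeta$ *sub-Gaussian* if $\|\zeta^2\|_{\psi_1}\lesssim1$. A sum of boundedly many such variables is sub-Gaussian, and so is the root mean square of any number of them. Neither statement needs independence.

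**Fact 1** ([8, Theorem II.13]). *If $Z$ is an $n\times m$ matrix of independent standard normal variables, then for $s\ge0$,*
$$\mathbb P\Big[\max_{\|x\|=1}\big|\|Zx\|-\sqrt n\big|>\sqrt m+s\Big]\le2e^{-s^2/2}.$$

**Fact 2** ([12, Lemma 1]). *For $\ell>0$, $\ \mathbb P\big[|\chi^2_d-d|>2\sqrt{d\ell}+2\ell\big]\le2e^{-\ell}$.*

**Fact 3.** *Let each of $\gamma_1,\dots,\gamma_n$ be standard normal or zero. Let $p$ be a random probability vector with $p_t\le b/n$ for a fixed $b\ge1$, with arbitrary dependence among all these variables. Then $\|\sum_tp_t\gamma_t^2\|_{\psi_1}\lesssim\log(2b)$. In particular, $\|\max_t\gamma_t^2\|_{\psi_1}\lesssim\log(2n)$.*

*Proof.* Put $A=\sum_tp_t\gamma_t^2$. By convexity, $\mathbb Ee^{A/4}\le\frac bn\sum_t\mathbb Ee^{\gamma_t^2/4}\le2b$. Jensen's inequality then gives $\mathbb Ee^{A/(4s)}\le2$ for $s=\log_2(2b)$. For the maximum, take $b=n$. ∎

## C Proof of Theorem 1

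Write $X=\theta_0+\xi$. If $V>dv_0$, then $\Lambda\ge dv_0$ and the output $X$ satisfies the claim. We therefore assume $V\le dv_0$, so that $V\le\sqrt{dv_0V}$.

Number the rounds of a group by $r=0,1,\dots$. The size $m_r$ of $S$ in round $r$ is deterministic, and
$$m_r\le(3/4)^rT_g,\qquad K_g\le1+\log_{4/3}T_g,\qquad T_gu_g\le2V(\mathcal G_g),\qquad u_g\le2^{-g}(v_0\wedge V).\tag{5}$$

### C.1 The number of samples

By (1), a round uses at most $2Nmu_g/\omega+2m$ samples. By (5),
$$\frac{mu_g}{\omega}=\frac{T_gu_g}{V\wedge T_gv_0}\Big(\frac m{T_g}\Big)^{1/4}\le\Big(\frac{2V(\mathcal G_g)}V+2^{-g}\Big)\Big(\frac34\Big)^{r/4}.$$
The sum over $g$ and $r$ is bounded by a constant, and $\sum_{g,r}m_r\le4T$. Measuring the candidates in step 4 uses at most $N\sum_g2^{-g/4}+4T$ samples. Step 5 and the two target measurements use $O(N+T)$. The total is $O(N+T)$.

### C.2 One round

Fix a source $*$ and let $g$ be its group. For $t\in\mathcal G_g$ put
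$$\Delta_t=\theta_t-\theta_*,\qquad\gamma_t=\frac{\langle\xi,\Delta_t\rangle}{\sqrt{v_0}\,\|\Delta_t\|}.$$
Each $\gamma_t$ is standard normal or zero.

**Lemma 1 (the replacement lemma).** *For each round $r$ of group $g$ there is a random variable $B_r\ge0$ with $\|B_r\|_{\psi_1}\lesssim(3/4)^{r/4}\sqrt{dv_0V}$ and the following property. If $*$ is removed in round $r$, then the candidate $p$ of that round satisfies*
$$\|\theta_p-\theta_*\|^2\lesssim Q_*^2+v_0\max_{t\in\mathcal G_g}\gamma_t^2+B_r.$$

*Proof.* Put $B_r=0$ if $*$ was removed earlier, and suppose now that $*\in S$.

Let $A$ be the matrix with columns $a_t=\theta_t-X$, $t\in S$. Let $P$ be the orthogonal projection onto its column space, which has dimension at most $m$. Write $Y=A+\sqrt\omega Z$ and $Y'=A+\sqrt\omega Z'$. Given the past, $Z$ and $Z'$ are independent standard Gaussian matrices, with columns $z_t$ and $z_t'$. Define
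$$y=Yp,\quad\Delta=\theta_p-\theta_*,\quad D^2=\sum_tp_t\|\Delta_t\|^2,\quad W=Z^\top Z-dI_m,\quad\eta=\omega\big(1+\sqrt{d/m}\big).$$
Then $Ap=a_*+\Delta$, $\ P\Delta=\Delta$ and $\|p\|^2\le2/m$.

*Step 1: the noise variables.* Put $\zeta_t=|\langle a_t,z_t\rangle|/\|a_t\|+\big|\|z_t\|-\sqrt d\big|$. Let $\zeta$ be $1$ plus the sum of
$$\frac{\|\xi\|}{\sqrt{dv_0}},\quad\frac{\|PZ\|}{\sqrt m},\quad\max_{\|x\|=1}\frac{\big|\|Zx\|-\sqrt d\big|}{\sqrt m},\quad\frac{\|Z'^\top y\|}{\sqrt m\,\|y\|},\quad\frac{|\langle z'_*,y\rangle|}{\|y\|},\quad\zeta_*,\quad\Big(\frac1m\sum_{t\in S}\zeta_t^2\Big)^{1/2}.$$
The first variable is sub-Gaussian. By Fact 1, the others are sub-Gaussian conditionally on the past. For the second we use that $\|PZ\|$ is the norm of a $\operatorname{rank}(P)\times m$ Gaussian matrix. For the fourth and fifth we use that $Z'$ is independent of $y$. Hence $\zeta\,\mathbf 1\{*\in S\}$ is sub-Gaussian.

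The definition of $\zeta$ gives
$$\omega\|W\|\le2m\eta\zeta^2,\qquad\|Ap\|\le Q_*+\|\Delta\|+\sqrt{dv_0}\,\zeta,\qquad\|y\|\le\|Ap\|+\sqrt{2\omega}\big(\sqrt{d/m}+\zeta\big).$$
Therefore
$$\sqrt\omega\,\zeta\,(\|Ap\|+\|y\|)\lesssim E:=\sqrt\omega\,\zeta\,(Q_*+\|\Delta\|)+\big(\sqrt{d\omega v_0}+\eta\big)\zeta^2.\tag{6}$$

*Step 2: the scores are close to the gradient.* The gradient of the objective at $p$ is $\hat f=2Gp+h$. We compare both $\hat f$ and the score vector $s$ with $f=2A^\top y+h$.

Write $G=Y^\top Y-d\omega I_m+G_-$, where $G_-\succeq0$ is the negative part. Since $(I-P)Y=\sqrt\omega(I-P)Z$,
$$Y^\top Y-d\omega I_m\succeq\omega Z^\top(I-P)Z-d\omega I_m=\omega W-\omega Z^\top PZ.$$
Thus $\|G_-\|\le\omega\|W\|+\omega\|PZ\|^2\le3m\eta\zeta^2$. Expanding $Y^\top Yp=A^\top y+\sqrt\omega Z^\top Ap+\omega Z^\top Zp$ and using $PA=A$, we get
$$\hat f-f=2\big(\sqrt\omega\,(PZ)^\top Ap+\omega Wp+G_-p\big),\qquad s-f=2\sqrt\omega\,Z'^\top y.$$
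By (6) and $\|p\|\le\sqrt{2/m}$,
$$\|\hat f-f\|+\|s-f\|\lesssim\sqrt m\,E,\qquad|s_*-f_*|\lesssim E.\tag{7}$$

*Step 3: the consequence of removing $*$.* If $p_t<2/m$, then $\hat f_t\ge\hat f_{t'}$ for every $t'$ with $p_{t'}>0$. Otherwise, moving a little mass from $t'$ to $t$ would lower the objective. So $\hat f_t\ge\langle p,\hat f\rangle$ for every such $t$, and there are at least $m/2$ of them.

If $*$ is removed, at most $\lceil m/4\rceil-1<m/4$ sources have $s_t>s_*$. Hence $U=\{t:p_t<2/m,\ s_t\le s_*\}$ has more than $m/4$ elements. Let $p'$ be uniform on $U$. Then $\|p'\|\le2/\sqrt m$, $\ \langle p,\hat f\rangle\le\langle p',\hat f\rangle$ and $\langle p',s\rangle\le s_*$. By (7),
$$\langle p,f\rangle-f_*\le\langle p,f-\hat f\rangle+\langle p',\hat f-s\rangle+(s_*-f_*)\lesssim E.\tag{8}$$

*Step 4: strong convexity.* The left side of (8) equals
$$2\langle\Delta,y\rangle+\alpha\sum_tp_t\big(\|Y_t\|^2-\|Y_*\|^2\big).$$
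In the first term,
$$\langle\Delta,y\rangle=\|\Delta\|^2+\langle\Delta,a_*\rangle+\sqrt\omega\langle\Delta,PZp\rangle,$$
and the last summand is at most $\sqrt{2\omega}\,\zeta\|\Delta\|\lesssim E$ in absolute value.

For the second term, we have $\sum_tp_t(\|a_t\|^2-\|a_*\|^2)=D^2+2\langle\Delta,a_*\rangle$ and
$$\big|\|Y_t\|^2-\|a_t\|^2-d\omega\big|\le2\sqrt\omega\,\|a_t\|\zeta_t+\omega\big(2\sqrt d\,\zeta_t+\zeta_t^2\big).$$
Also $\|a_t\|\le\|\Delta_t\|+Q_*+\sqrt{dv_0}\,\zeta$ and $\sum_tp_t\zeta_t^2\le2\zeta^2$. By Cauchy–Schwarz, the second term differs from $\alpha(D^2+2\langle\Delta,a_*\rangle)$ by at most a constant times
$$\alpha\sqrt\omega\,\zeta\big(D+Q_*+\sqrt{dv_0}\,\zeta\big)+\alpha\omega\sqrt d\,\zeta^2\lesssim\alpha\sqrt\omega\,\zeta D+E.$$
Here we used $\alpha\le1$ and $\alpha\omega\le\sqrt{\omega v_0}$. So (8) yields
$$2\|\Delta\|^2+\alpha D^2\le4|\langle\Delta,a_*\rangle|+C\alpha\sqrt\omega\,\zeta D+CE.\tag{9}$$

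Put $\gamma^2=\sum_tp_t\gamma_t^2$. Since $a_*=\theta_*-\theta_0-\xi$, Cauchy–Schwarz gives $|\langle\Delta,a_*\rangle|\le Q_*\|\Delta\|+\sqrt{v_0}\,D\gamma$. We absorb the terms of (9) that are linear in $\|\Delta\|$ or $D$ into the left side, by the AM–GM inequality. Since $\omega\le\eta$, this leaves
$$\|\Delta\|^2\lesssim Q_*^2+\frac{v_0}\alpha\gamma^2+\big(\sqrt{d\omega v_0}+\eta\big)\zeta^2.$$

*Step 5: the size of the error.* We have $v_0/\alpha\le v_0+\sqrt{\omega v_0}$ and $\gamma^2\le\max_t\gamma_t^2$. So the asserted inequality holds with
$$B_r=\sqrt{\omega v_0}\,\gamma^2+\big(\sqrt{d\omega v_0}+\eta\big)\zeta^2.$$
Let $x=m/T_g$. Extend $p$ by zero to $\mathcal G_g$ and apply Fact 3 with $b=2/x$. This gives $\|\gamma^2\|_{\psi_1}\lesssim\log(4/x)$, even though $p$ depends on $\xi$. Finally, $V\wedge T_gv_0\le\sqrt{VT_gv_0}$ and $V\le\sqrt{dv_0V}$ imply
$$\sqrt{d\omega v_0}\le x^{3/8}\sqrt{dv_0V},\qquad\omega\le x^{3/4}\sqrt{dv_0V},\qquad\omega\sqrt{d/m}\le x^{1/4}\sqrt{dv_0V}.$$
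Since $x^{3/8}\log(4/x)\lesssim x^{1/4}\le(3/4)^{r/4}$, the lemma follows. ∎

### C.3 Selection and the final estimate

Let $\mu_j$ be the mean of candidate $j$ and put $L_j=\|\mu_j-\theta_0\|^2$. The source $*$ is removed in exactly one round. Let $j^*$ be the candidate of that round. Bounding its $B_r$ by $\sum_rB_r$ and using Fact 3, we obtain
$$\|L_{j^*}\|_{\psi_1}\lesssim Q_*^2+\Lambda.\tag{10}$$

Now condition on everything before step 4. Write $X'=\theta_0+\xi'$ and $M_j=\mu_j+\sqrt{\omega_j}z_j$. Then
$$\|M_j-X'\|^2-d\omega_j-\|\xi'\|^2=L_j+2\sqrt{L_j(\omega_j+v_0)}\,\gamma'_j+\omega_j(\|z_j\|^2-d)-2\sqrt{\omega_j}\langle z_j,\xi'\rangle,$$
where each $\gamma_j'$ is standard normal or zero. The right side differs from $L_j$ by at most $L_j/2+B'$, where
$$B'=2v_0\max_j\gamma_j'^2+\sum_j\Big(2\omega_j\gamma_j'^2+\omega_j\big|\|z_j\|^2-d\big|+2\sqrt{\omega_j}\,|\langle z_j,\xi'\rangle|\Big).$$

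For a candidate from group $g$, the summand has $\psi_1$ norm at most a constant times
$$\sqrt d\,(\omega_j+\sqrt{\omega_jv_0})\le2K_g2^{g/4}\sqrt{dv_0u_g}.$$
By (5), $K_g^2\lesssim T_g^{1/8}$, and so
$$\sum_gK_g^2\,2^{g/4}\sqrt{u_g}\lesssim\sum_g2^{g/4}(T_gu_g)^{1/8}u_g^{3/8}\lesssim\sqrt V\sum_g2^{-g/8}\lesssim\sqrt V.$$
There are at most $T$ candidates, so Fact 3 gives $\|B'\|_{\psi_1}\lesssim\Lambda$. By the choice of $\hat\jmath$, and since $u(j^*)\le2v_*$,
$$\tfrac12L_{\hat\jmath}+du(\hat\jmath)\le\tfrac32L_{j^*}+2dv_*+2B'.\tag{11}$$

The measurement in step 5 is $\tilde\theta=\mu_{\hat\jmath}+\sqrt{u(\hat\jmath)}\,z$, with $z$ standard Gaussian. Since $u(\hat\jmath)\le v_0$,
$$\|\tilde\theta-\theta_0\|^2\le2L_{\hat\jmath}+4du(\hat\jmath)+4v_0(\|z\|-\sqrt d)^2.$$
Projection onto a ball is $1$-Lipschitz, and here it moves $\theta_0$ by $(\|\xi\|-\sqrt{dv_0})_+$. Hence
$$\|\hat\theta-\theta_0\|\le\|\tilde\theta-\theta_0\|+(\|\xi\|-\sqrt{dv_0})_+.$$
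By (10), (11) and Fact 1, the loss has $\psi_1$ norm $\lesssim Q_*^2+dv_*+\Lambda$.

We also have $\|\hat\theta-\theta_0\|\le\sqrt{dv_0}+\|\xi\|$, so the same norm is $\lesssim dv_0$. As $*$ was arbitrary,
$$\big\|\,\|\hat\theta-\theta_0\|^2\big\|_{\psi_1}\lesssim\min\{dv_0,\ R_{\rm s.o.}+\Lambda\}.\tag{12}$$
This gives both claims of Theorem 1. ∎

## D Proofs of Theorem 2 and Proposition 1

Step 2 of Algorithm 2 uses at most $193N+T$ samples, and the other steps use $O(N+T)$. Note that $\varphi\lesssim d+\ell$, and that rescaling the budget by a constant rescales $\kappa$ and $H$ by constants. By the budget convention, it therefore suffices to prove Theorem 2 for all $\kappa$ such that
$$\kappa\ge96(1+\varphi/d),\qquad H(\kappa)\le1.\tag{13}$$

**Lemma 2.** *With probability at least $1-\delta/4$, the set left by step 2 satisfies $\mathcal T_{\rm w.o.}(1)\subseteq S\subseteq\mathcal T_{\rm w.o.}(\kappa)$ for every $\kappa$ obeying (13).*

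*Proof.* Let $I=\lceil\log_2T\rceil$ and $\omega_i=2^iv_0$. Define the test statistic for all $T(I+1)\le T^2$ pairs of a source and a level, whether or not the test is performed. It has the form
$$Q_t^2+2Q_t\sqrt{\omega+v_0}\,\gamma+(\omega+v_0)(\chi_d^2-d),$$
with $\gamma$ standard normal. By Fact 2 and a union bound, with probability at least $1-4T^2e^{-\ell}=1-\delta/4$, all pairs satisfy $\gamma^2\le2\ell$ and $|\chi_d^2-d|\le2\varphi$.

On this event, each statistic is within $Q_t^2/2+12\varphi\omega$ of $Q_t^2$, because $\omega\ge v_0$. So no source with $Q_t^2\le dv_0$ is discarded, and every survivor of level $\omega$ has
$$Q_t^2\le3dv_0+48\varphi\omega.\tag{14}$$

Put $\tau=\kappa dv_0$, so that $3dv_0\le\tau/2$. Let $i^*$ be the largest $i\in\{0,\dots,I\}$ with $\omega_i\le\tau/(96\varphi)$. It exists by (13). By (14), survivors of level $i^*$ belong to $\mathcal T_{\rm w.o.}(\kappa)$. It remains to show that the loop performs this level.

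Suppose that $t$ is due to be tested at a level $i$ with $i^*\le i<I$. Maximality of $i^*$ gives $\tau<192\varphi\omega_i$. Since $t$ survived level $i+1$, (14) gives $Q_t^2\le\tau/2+96\varphi\omega_i\le192\varphi\omega_i$. Thus $1/\omega_i\le192\varphi/(Q_t^2\vee\tau)$. Down to level $i^*$ we therefore have
$$\sum_t\frac{v_t}{\omega(t)}\le\frac V{\omega_I}+192H(\kappa)\le193.\qquad∎$$

*Proof of Theorem 2.* Suppose first that the event of Lemma 2 holds. If $S=\emptyset$, then every source has $Q_t^2>dv_0$. The minimum in (4) is then $dv_0$, and the target measurement satisfies (4) with conditional probability at least $1-\delta/4$.

Let $S\ne\emptyset$. Write $L_1,L_2$ for the losses of $\hat\theta_1,\hat\theta_2$, and $L$ for the loss of the output. If $R_{\rm s.o.}<dv_0$, then the source that attains it belongs to $\mathcal T_{\rm w.o.}(1)\subseteq S$. So Theorem 1, applied conditionally on $S$, gives
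$$L_1\lesssim\log(e/\delta)\min\{dv_0,\ R_{\rm s.o.}+\Lambda(S)\}$$
with probability at least $1-\delta/4$. Moreover, $\Lambda(S)\le\Lambda(\mathcal T_{\rm w.o.}(\kappa))$. With the same probability, $L_2\lesssim\log(e/\delta)(Q_{\hat t}^2+dv_{\hat t})$.

The statistic in step 4 equals $L_2-L_1+2\sqrt{v_0}\,\|\hat\theta_1-\hat\theta_2\|\gamma$, with $\gamma$ standard normal. Its last term is at most $(L_1+L_2)/2+4v_0\gamma^2$ in absolute value. Let $b=8v_0\log(8/\delta)$ be the threshold. Checking the two outcomes of the test gives
$$L\le3L_1+2b+8v_0\gamma^2\ \text{ always},\qquad L\le3L_2\ \text{ if }4v_0\gamma^2\le b.\tag{15}$$
The condition $4v_0\gamma^2\le b$ fails with probability at most $\delta/4$. Since $\Lambda(\cdot)\ge v_0\log2$, the first inequality in (15) yields the last two bounds in (4).

The first bound in (4) follows from the second unless $R_{\rm w.o.}(\kappa)<dv_0$. In that case $\bar t\in\mathcal T_{\rm w.o.}(1)\subseteq S\subseteq\mathcal T_{\rm w.o.}(\kappa)$. Then $v_{\hat t}=v_{\bar t}$, and the tie-breaking rule gives $Q_{\hat t}\le Q_{\bar t}$. The second inequality in (15) completes the proof of (4).

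For the risk, (12) and the first inequality in (15) give $\|L\|_{\psi_1}\lesssim dv_0\log(e/\delta)$, whatever the outcome of the screening. By Cauchy–Schwarz, the failure event contributes at most $C\sqrt\delta\,dv_0\log(e/\delta)$. Under the stated condition on $\delta$, we have $\sqrt\delta\,dv_0\le d\min_tv_t$. This is at most the minimum in (4). ∎

*Proof of Proposition 1.* We have $3F\ge\log(e^3T^3/\delta^3)\ge\ell$, so $\kappa_{\rm alg}\ge(\bar r+2)F\ge\ell$.

For a source $t$, let $r\le\bar r$ be the last round with $t\in\mathcal T_{r-1}$. Then $Q_t^2\vee\tau_{\bar r}\ge\tau_r$. Hence
$$H(\kappa_{\rm alg})\le\varphi\sum_{r=1}^{\bar r}\frac{V(\mathcal T_{r-1})}{\tau_r}\le\frac{\varphi}{Fd}\le\frac{2\sqrt d\,\ell}{Fd}\le\frac6{\sqrt d}.$$
With budget $KN$, the value $K\kappa_{\rm alg}$ defines the same weak-oracle set, and $H$ is divided by $K$. This value is admissible for a universal $K$, and Theorem 2 applies. ∎

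## E Minimax lower bounds: Proofs for Section 5

### E.1 Two constructions

Let $N_t$ be the number of samples that the learner draws from model $t$.

**Lemma 3.** *Let $k\le d$ and $\theta_0=(a\epsilon,0,\dots,0)$, with $\epsilon$ uniform on $\{\pm1\}^k$. Suppose that each source is either tied ($\theta_t=\theta_0$) or frozen ($\theta_t$ is a fixed vector). If $a^2\le v_t/16$ for the target and for all tied sources, then every CL algorithm has average risk at least $3ka^2/8$.*

*Proof.* Take two sign vectors that differ in one coordinate. By the chain rule, the KL divergence between the laws of the observed histories is $\sum_t2a^2\,\mathbb E[N_t]/\sigma_t^2$, summed over the target and the tied sources. This is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. So each sign is misestimated with average probability at least $3/8$, and each such error costs at least $a^2$. ∎

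**Remark 1 (fixed allocations).** Suppose that the source variances are equal and the $N_t$ are fixed in advance. Some source has $N_t\le N/T$. Tie it and freeze the others. The divergence above is then at most $2a^2(1/v_0+1/V)$. Taking $k=d$ and $a^2=(v_0\wedge V)/32$ gives risk $\gtrsim d(v_0\wedge V)$, on instances in which a source equals the target.

**Lemma 4 (a hidden source).** *There is a universal $c_0\in(0,1)$ with the following property. Let $0<a\le b$ satisfy*
$$a^2\le c_0\min\{v_0,\ V,\ \sqrt{v_0V/d}\},\qquad\text{and either }\ b=a\ \text{ or }\ b^2\le c_0V/\sqrt d.$$
*Draw $J\in[T]$ with $\mathbb P[J=t]=v_t/V$. Let $\theta_0=\theta_J$ be uniform on $\{\pm a\}^d$, and let the other source means be independent and uniform on $\{\pm b\}^d$. Then every CL algorithm has loss at least $da^2/4$ with probability at least $1/10$.*

*Proof.* Generate all samples in advance, so that the learner reads each model's sequence in order. Let $\mathbb P_t$ be the law given $J=t$. Let $\mathbb P_\emptyset$ be the law under which $\theta_0$ is as before, but all source means are uniform on $\{\pm b\}^d$, independently of each other and of $\theta_0$.

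Put $\omega=V/40$ and $n_t=\lfloor\sigma_t^2/\omega\rfloor$. Let $\mathcal D_t$ consist of the learner's random seed, the first $N$ target samples, the first $n_t$ samples of source $t$, and all samples of the other sources. The event $\{N_t>n_t\}$ is determined by $\mathcal D_t$. Outside this event, $\hat\theta$ equals a function $\hat\theta^{(t)}$ of $\mathcal D_t$.

Let $X\sim\mathcal N(\theta_0,v_0I_d)$ and $M\sim\mathcal N(\theta_t,\omega I_d)$ be independent given the means. Empirical means are sufficient, and $n_t\omega\le\sigma_t^2$. So $\mathcal D_t$ can be generated from $(X,M)$ by a randomized map that does not depend on $(\theta_0,\theta_t)$. The map is the same under $\mathbb P_t$ and $\mathbb P_\emptyset$.

*The two laws of $\mathcal D_t$ are close.* Let $\mathsf X$ be the marginal law of $X$. Let $\mathsf M_\beta$ be the law of a uniform point of $\{\pm\beta\}^d$ plus $\mathcal N(0,\omega I_d)$ noise. Under $\mathbb P_\emptyset$, the pair $(X,M)$ has law $\mathsf X\otimes\mathsf M_b$. Under $\mathbb P_t$, its density with respect to $\mathsf X\otimes\mathsf M_a$ is
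$$\prod_{i=1}^d\big(1+\tanh(aX_i/v_0)\tanh(aM_i/\omega)\big).$$
Under $\mathsf X\otimes\mathsf M_a$, the hyperbolic tangents are independent and centered. For $c_0\le1/40$ we have $a^2\le v_0\wedge\omega$. Since $|\tanh x|\le|x|$, their second moments are at most $2a^2/v_0$ and $2a^2/\omega$. The $\chi^2$ divergence from $\mathsf X\otimes\mathsf M_a$ is therefore at most
$$\exp\big(4da^4/(v_0\omega)\big)-1\le e^{160c_0^2}-1.$$
If $b\ne a$, we also use that for $\beta\in\{a,b\}$,
$$\chi^2(\mathsf M_\beta\,\|\,\mathsf M_0)=\cosh^d(\beta^2/\omega)-1\le\exp\big(d\beta^4/(2\omega^2)\big)-1\le e^{800c_0^2}-1.$$
Total variation is at most $\frac12\sqrt{\chi^2}$. By the triangle inequality, for small $c_0$ the laws of $\mathcal D_t$ under $\mathbb P_t$ and $\mathbb P_\emptyset$ are within $1/40$ in total variation.

*The hidden source is rarely sampled much.* By Markov's inequality,
$$\mathbb P[N_J>n_J]\le\frac1{40}+\sum_t\frac{v_t}V\cdot\frac{\omega\,\mathbb E_\emptyset N_t}{\sigma_t^2}\le\frac1{40}+\frac\omega V=\frac1{20}.$$

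*Few samples do not suffice.* Under $\mathbb P_t$, any rule based on $(X,M)$ misestimates each sign of $\theta_0$ with probability at least $\Phi(-a\sqrt{1/v_0+1/\omega})$, where $\Phi$ is the standard normal distribution function. This is at least $2/5$ for small $c_0$. So at least a quarter of the signs of $\hat\theta^{(t)}$ are wrong with probability at least $(2/5-1/4)/(3/4)=1/5$. The loss of $\hat\theta$ is thus at least $da^2/4$ with probability at least $1/5-1/20$. ∎

**Lemma 5.** *Let $T\ge2$ and $0<D\le\infty$. Over instances with $\min_{t\in[T]}Q_t=0$ and $\max_tQ_t\le D$, the minimax risk is $\gtrsim\min\{D^2,dv_0,\Lambda\}$.*

*Proof.* Apply Lemma 3 with $k=d\wedge\lfloor\log_2T\rfloor$ and $a^2=\min\{v_0/16,D^2/(4k)\}$. Freeze the sources at vertices of the cube so that every vertex is occupied. This gives a bound of order $\min\{D^2,dv_0,v_0\log(2+T)\}$.

If $dV\le v_0$, then $\sqrt{dv_0V}\le v_0$ and we are done. Otherwise $V\ge\sqrt{v_0V/d}$, and Lemma 4 applies with
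$$a^2=b^2=\min\big\{c_0v_0,\ c_0\sqrt{v_0V/d},\ D^2/(4d)\big\}.$$
It gives a bound of order $\min\{D^2,dv_0,\sqrt{dv_0V}\}$. The larger of the two bounds proves the lemma. ∎

### E.2 Proof of Theorem 3

The upper bound is Theorem 1 applied to the sources in $\mathcal T_\rho$.

For the lower bound, fix the means of the other sources at the origin, so that the learner can simulate their samples. Lemma 5, applied to $\mathcal T_\rho$ with $D=\infty$, gives $L_N(\Psi(\rho))\gtrsim\min\{dv_0,\Lambda(\mathcal T_\rho)\}$.

It remains to obtain $\min\{dv_0,\rho\}$. Let $v_{\min}=\min_tv_t$ and use Lemma 3 with $k=d$. If $dv_{\min}\ge\rho/2$, tie all sources and take $a^2=v_{\min}/16$. Otherwise, freeze all sources at the origin and take $a^2=\min\{v_0/16,\rho/(2d)\}$. In both cases the instances lie in $\Psi(\rho)$, and the risk is $\gtrsim\min\{dv_0,\rho\}$. ∎

### E.3 Proof of Theorem 4

Take $C'=4/c_0$. Apply Lemma 4 with $b^2=4\kappa v_0$ and $a^2=c_0\min\{v_0,\sqrt{v_0V/d}\}$. Its hypotheses hold because $V\ge v_0$ and $b^2\le c_0V/\sqrt d$.

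Every source other than $J$ has $Q_t^2\ge d(b-a)^2>\kappa dv_0$. So $\mathcal T_{\rm w.o.}(\kappa)=\{J\}$ and $R_{\rm w.o.}(\kappa)=dv=dV/T$. Some instance in the support of the prior has loss at least $da^2/4$ with probability at least $1/10$. ∎

### E.4 Proof of Theorem 5

Write $\mathcal R=\mathcal R(\boldsymbol q)$ and $L=L_N(\Psi_\le(\boldsymbol q))$.

*Upper bound.* The target mean attains $dv_0$. For the other term, fix $k$. Permute the sources uniformly at random and cut them into consecutive blocks of size $\lceil T/k\rceil$, the last possibly smaller. Run Algorithm 1 on block $i$ with parameter $N/i^2$, obtaining $\hat\theta_i$ with loss $L_i$. Together these runs use $O(N+T)$ samples.

Let $I$ be the first block that contains one of the $k$ closest sources. Then $\mathbb P[I>i]\le(1-k/T)^{i\lceil T/k\rceil}\le e^{-i}$. By (12), applied conditionally on the permutation,
$$\mathbb EL_I\lesssim q_k^2+\mathbb E[I^2]\big(dv+\lambda(T/k)\big)\lesssim q_k^2+dv+\lambda(T/k).$$

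Take a fresh target measurement $X=\theta_0+\xi$ at level $v_0$. Return the estimate $\hat\theta_{\hat\imath}$ that minimizes $\|\hat\theta_i-X\|^2+16v_0\log i$. The quantity $\|\hat\theta_i-X\|^2-\|\xi\|^2$ is within $L_i/2+2v_0\gamma_i^2$ of $L_i$, where $\gamma_i$ is standard normal or zero given the past. Hence
$$\tfrac12L_{\hat\imath}\le\tfrac32L_I+2v_0\gamma_I^2+16v_0\log I+2v_0\max_i(\gamma_i^2-8\log i).$$
By Jensen's inequality, the maximum has expectation at most $4\log(\sqrt2\sum_ii^{-2})$. So $\mathbb EL_{\hat\imath}\lesssim\mathbb EL_I+v_0$. Choosing the best $k$ gives $L\lesssim\mathcal R$.

*Lower bound.* Tying all sources in Lemma 3 gives $L\gtrsim dv$, so we may assume $dv\le\mathcal R/3$. Let $k$ be the number of indices $i$ with $q_i^2<\mathcal R/3$. If $k\ge1$, the definition of $\mathcal R$ gives $\lambda(T/k)\ge\mathcal R/3$. There are three cases.

- If $k=0$, freeze all sources at the origin and use Lemma 3 on all $d$ coordinates with $a^2=\mathcal R/(16d)$. This gives $L\gtrsim\mathcal R$.
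- If $k>T/2$, then $\mathcal R\le3\lambda(2)\lesssim v_0+dv\lesssim v_0+L$.
- If $1\le k\le T/2$, divide the sources into $T'=\lfloor T/k\rfloor\ge2$ bundles of at least $k$ sources each. Give all sources in a bundle the same mean, so that the problem has $T'$ sources. Apply Lemma 5 with $D^2=\mathcal R/3$. In its instances, at least $k$ sources equal the target and all distances are at most $D\le q_{k+1}$. They therefore lie in $\Psi_\le(\boldsymbol q)$, and $L\gtrsim\min\{\mathcal R,\lambda(T')\}\gtrsim\mathcal R$.

For the last claim, use two bundles of at least $\lfloor T/2\rfloor$ sources each, and Lemma 5 with $D^2=v_0$. This gives $L\gtrsim v_0$. ∎
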